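# The Price of an Inaccessible Target: A Two-Thirds Law for Domain Generalization with Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) differs from domain adaptation (DA) in that the learner never sees the target inputs. This paper determines what that difference costs when the hypothesis space consists of classifier ensembles. We consider binary labels with class probabilities in $[1/4,3/4]$ at $n$ given source inputs, and squared (equivalently, Jensen-Shannon) target risk. The *price* of a target-blind learner is the largest ratio, over all target distributions, of its worst-case risk to the minimax risk of a learner that knows the target.

For the ensembles of any finite set of classifiers, we construct one blind learner with price $n^{2/3}\,\mathrm{polylog}\,n$. The bound does not depend on the number of classifiers and requires no similarity between source and target. The exponent $2/3$ cannot be improved by any blind learner. With $m$ labels per input instead of one, the optimal worst-case price is $(n/m)^{2/3}$ up to logarithmic factors, for $m\le n/\mathrm{polylog}\,n$. The price can be exponential in $n$ if the hypothesis space is not closed under averaging, and linear in $n$ if the learner must output an ensemble with nonnegative weights.

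## 1. Introduction

A deployed classifier often meets inputs unlike those on which it was trained. If the distribution of those inputs is available during training, the problem is domain adaptation (Ben-David et al., 2007). If one trained predictor must serve whichever distribution arrives, the problem is domain generalization (Blanchard et al., 2011).

Chu et al. (2022) trace the difficulty of DG to this missing information. A learner that does not know the target may discard the features on which the target depends. Their remedy is to replace single classifiers by $\rho$-ensembles, that is, weighted averages of classifiers. Their bounds, however, contain a source-target divergence that is the same for every learner, whether or not it knows the target. Two questions behind their work are thus left open. How much is lost by not knowing the target? Do ensembles limit that loss?

We answer both questions by comparing DG with DA target by target. Let $R^*_Q$ be the best worst-case risk attainable from the source labels by a learner that knows the target input distribution $Q$. We ask for the least $\lambda$ such that a single blind learner has risk at most $\lambda R^*_Q$ for every $Q$.

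Our contributions, in the noisy-label model of Sect. 3, are as follows.

1. **A universal upper bound.** For ensembles, $\lambda\le d^{2/3}\,\mathrm{polylog}\,d$, where $d\le n$ is the dimension of the set of source predictions (Thm. 3.5). The learner outputs an ensemble with signed weights. The result extends to misspecified models with a known error level, and to i.i.d. source inputs under a leverage condition.
2. **A matching lower bound.** There are ensembles and targets for which DA has risk $O(n^{-2/3})$, while every DG learner has worst-case risk at least $1/\mathrm{polylog}\,n$ (Thm. 3.6). The two bounds also determine how far extra labels can compensate for not knowing the target.
3. **The role of ensembles.** Without closure under averaging, the price can be $e^{\Omega(n)}$ (Prop. 3.2). Learners that output a $\rho$-ensemble can be forced to pay $\Omega(n)$, whatever their training objective (Prop. 3.3).

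## 2. Related Work

Masegosa (2020) and Chu et al. (2022) analyze ensembles under misspecification through PAC-Bayes bounds with a diversity term. These bounds certify a given ensemble. They do not compare it with a target-aware learner.

Several results suggest that knowing the target is of little use. Hanneke & Kpotufe (2019) take the worst case over large families of source-target pairs, where unlabeled target data do not improve the rates. Ge et al. (2024) show that maximum likelihood on the source is optimal for regular parametric models once the sample is large enough. On the other hand, Lei et al. (2021) show that a target-aware linear estimator can be much better than ridge regression. Our comparison is non-asymptotic, is made for each target separately, and ranges over all learners. Chakraborty & Maity (2026) study an analogous ratio for a different unknown, the biases of several sources.

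The closest statistical work concerns estimators that are optimal for several losses at once. Bickel & Ritov (2003) and Cai et al. (2007) exhibit conflicts between global and functional estimation over smoothness classes. For a general convex model, least squares combined with the modulus of continuity of Donoho & Liu (1991) gives a price linear in $d$ (Prop. 3.3). We know of no earlier sublinear bound valid for all convex models.

Our proofs borrow several tools. The upper bound uses the $MM^*$ estimate of convex geometry (Fact 3.4), and it controls maximal correlation by a Poincaré inequality, as in Klartag & Ordentlich (2025). The lower bound uses moment-matching priors (Lepski et al., 1999; Cai & Low, 2011). Its set system is modeled on the minterms and maxterms of a read-once formula, which meet in exactly one point (Karchmer et al., 1993).

## 3. Theory

We first define the price and give two obstructions. We then state the two-thirds law and its extensions, and finally relate them to existing DG theory. Proofs are in Appendix A. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

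**Problem Formulation.** A classifier is a measurable function $f:\mathbb X\to[-1/2,1/2]$, read as the conditional mean of a label in $\{\pm1\}$. Equivalently, it is an arbitrary hard or soft binary classifier whose labels are flipped with probability $1/4$.

A *model* $\mathcal K$ is a compact set of classifiers in a finite-dimensional function space. The dimension of that space enters none of our bounds. The main example is the set of $\rho$-ensembles of a finite class $\mathbb H$,
$$\operatorname{conv}\mathbb H=\{\mathbb E_{h\sim\rho}\,h:\ \rho\text{ a distribution on }\mathbb H\}.$$

Source inputs $x_1,\dots,x_n$ are given, and we write $\Phi f=(f(x_i))_{i\le n}$. Under $f\in\mathcal K$, a *label vector* $y\in\{\pm1\}^n$ has independent coordinates and mean $\Phi f$. A learner maps its labels to an arbitrary function $\hat f:\mathbb X\to\mathbb R$. A target is any distribution $Q$ on $\mathbb X$, and the target risk is
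$$\mathbb E\|\hat f-f\|_Q^2,\qquad \|v\|_Q^2=\int v^2\,dQ.$$
Clipping $\hat f$ to $[-1/2,1/2]$ cannot increase the risk. After clipping, $\|\hat f-f\|_Q^2$ is within absolute constant factors of the Jensen-Shannon divergence between the true and predicted joint distributions on the target.

**Definition 3.1** (price of inaccessibility). Let
$$R_Q^*=\inf_{\hat f}\sup_{f\in\mathcal K}\mathbb E\|\hat f-f\|_Q^2,$$
where the learner receives one label vector and may depend on $Q$. A *blind* learner receives $m\ge1$ independent label vectors and does not depend on $Q$. It has *price at most* $\lambda$ if
$$\sup_{f\in\mathcal K}\mathbb E\|\hat f-f\|_Q^2\le\lambda R_Q^*\qquad\text{for every }Q.$$

Both learners know $\mathcal K$ and the source inputs, and neither sees target labels. When $m=1$, knowledge of $Q$ is the only difference between them.

### 3.1. Two Obstructions

If the model is only a set of single classifiers, DG can fail completely where DA is almost perfect.

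**Proposition 3.2** (single classifiers). *Let $m=1$ and let $n$ be large enough. There are a finite model and a family of targets, each with $R_Q^*\le2e^{-n/3200}$, such that every blind learner has worst-case risk at least $1/5$ on some target in the family.*

Convexity rules this out. However, a learner whose output stays inside the convex model cannot in general do better than a linear price. Write $d$ for the affine dimension of $\Phi\mathcal K$, so that $d\le n$.

**Proposition 3.3** (learners that output a $\rho$-ensemble). *For convex $\mathcal K$, least squares over $\mathcal K$ has price at most $50(1+d/m)$. For every $n$ there is a model $\operatorname{conv}\mathbb H$ on which, for $m=1$, every blind learner with output in $\operatorname{conv}\mathbb H$ has price at least $n/16$.*

### 3.2. The Two-Thirds Law

For a convex set $B$ containing the origin, write $\|w\|_B=\inf\{t>0:w\in tB\}$ and $h_B(w)=\sup_{b\in B}\langle b,w\rangle$. We use the following known result.

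**Fact 3.4** ($MM^*$ estimate). *Let $B$ be a convex body in a Euclidean space of dimension $d\ge1$, and let $g$ be a standard Gaussian vector. There are an interior point $b_0$ and a positive definite operator $\Gamma$ such that*
$$\mathbb E\|\Gamma g\|_{B-b_0}\le1,\qquad \mathbb E\,h_{B-B}(\Gamma^{-1}g)\le\kappa_d\,d.\tag{1}$$
*One may take $\kappa_d=C\log(2d)$ if $B=-B$, and $\kappa_d=C\log^C(2d)$ in general.*

The symmetric case is the classical theorem of Figiel, Tomczak-Jaegermann and Pisier; see Pisier (1989). It suffices whenever $\mathbb H$ is closed under negation. The general case combines the mean-width bound of Milman (2015) with the $M$-bound of Bizeul & Klartag (2025).

**Theorem 3.5** (upper bound). *For every convex model $\mathcal K$, all source inputs with $d\ge1$, and every $m\ge1$, the blind learner of Algorithm 1 satisfies*
$$\sup_{f\in\mathcal K}\mathbb E\|\hat f-f\|_Q^2\ \le\ C\Big(1+\big(\kappa_d\,d/m\big)^{2/3}\Big)R_Q^*\qquad\text{for every }Q.\tag{2}$$

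**Theorem 3.6** (lower bound). *Suppose that $n\ge Cm\log^{12}(2n)$. There are a finite class $\mathbb H=-\mathbb H$, a set of $n$ source inputs, and a family of targets such that, for $\mathcal K=\operatorname{conv}\mathbb H$:*

*(a) every target in the family satisfies $R_Q^*\le\frac4m\,(n/m)^{-2/3}$;*

*(b) every blind learner with $m$ label vectors has worst-case risk at least $c/(m\log^5n)$ on some target in the family.*

*In particular, every blind learner has price at least $c\,(n/m)^{2/3}/\log^5n$.*

For $m=1$, these theorems identify $n^{-2/3}$ as a critical rate. Consider any sequence of ensemble models and target families. If DA has risk $o((\kappa_n n)^{-2/3})$ uniformly over the family, then one blind learner has vanishing risk on the whole family. A DA rate of $n^{-2/3}$, in contrast, need not give DG any polynomial rate.

The theorems also give an exchange rate between labels and target knowledge. In the worst case, reducing the price to a polylogarithm takes about $n$ times as many labels.

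The upper bound does not require the truth to be an ensemble. Fix $\varepsilon\in[0,1/2]$. Let the source labels have mean $b\in[-1/2,1/2]^n$, and let $f^*:\mathbb X\to[-1,1]$ be the target regression function. Call $(b,f^*)$ *admissible for $Q$* if some $f\in\mathcal K$ has small joint error:
$$|b-\Phi f|^2\le n\varepsilon^2,\qquad \|f^*-f\|_Q\le\varepsilon.$$

**Corollary 3.7** (misspecification). *Let $\mathcal K$ be convex, and let $R^*_{Q,\varepsilon}$ be the target-aware minimax risk for estimating $f^*$ over admissible pairs. One blind learner, which knows $\varepsilon$, has risk at most $C(1+(\kappa_n n/m)^{2/3})R^*_{Q,\varepsilon}$ for every $Q$ and every admissible pair.*

So far, both learners are evaluated conditionally on the source inputs. The next statement averages over them, for the benchmark as well as for the blind learner.

**Corollary 3.8** (i.i.d. sources). *Let $\mathcal K$ be convex, and let both learners receive $n$ labeled examples with inputs drawn i.i.d. from $P$. Suppose that $\operatorname{span}(\mathcal K-\mathcal K)$, viewed in $L^2(P)$, has an orthonormal basis $\phi_1,\dots,\phi_d$ with $\sum_j\phi_j^2\le\Lambda$ almost surely. If $n\ge8\Lambda\log(dn)$, then Algorithm 1 has price at most $C(\kappa_d d)^{2/3}$. For arbitrarily large $d$, there are instances satisfying these conditions on which every blind learner has price at least $c\,d^{2/3}/\log^6d$.*

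### 3.3. Connection with Existing DG Theory

(a) *Discrepancy.* Inequality (2) contains no divergence or density ratio. The difficulty of the shift is measured entirely by $R_Q^*$, so the bound can be informative when source and target have disjoint supports.

(b) *Ensembles.* Enlarging $\mathbb H$ to $\operatorname{conv}\mathbb H$ also raises the benchmark $R_Q^*$. Prop. 3.2 and Thm. 3.5 therefore do not say that ensembling lowers the risk. They say that any accuracy which DA can guarantee for all mixtures of classifiers is available to DG, up to the factor in (2).

(c) *Diversity.* Prop. 3.3 applies to every rule for choosing $\rho$, including Bayesian averaging, bagging, and diversity-regularized objectives. In the worst case, attaining the optimal price requires leaving the convex hull.

## 4. Method

Let $\mathcal V=\operatorname{span}(\mathcal K-\mathcal K)$, and write $\|v\|_{\mathcal K}$ for the norm on $\mathcal V$ whose unit ball is $\mathcal K-\mathcal K$. For $\mathcal K=\operatorname{conv}\mathbb H$, this is half the least $\ell_1$ norm of zero-sum weights representing $v$.

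Apply Fact 3.4 to $B=\Phi\mathcal K$ inside its affine hull. The operator $\Gamma$ acts on $V=\Phi\mathcal V$ and describes a Gaussian that fits inside the set of source predictions. Its eigenvalues separate wide directions of the model from narrow ones.

---

**Algorithm 1** Split interpolation

**Input:** the model $\mathcal K$ and the average $Y$ of $m$ label vectors.

1. Set $p=\max\{1,(\kappa_d d/m)^{2/3}\}$.
2. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma$ with eigenvalue at least $(pm)^{-1/2}$. Let $\Pi'$ project onto the span of its other eigenvectors.
3. Fit the narrow directions: $f_0\in\arg\min_{f\in\mathcal K}|\Pi'(Y-\Phi f)|$.
4. Interpolate the wide directions:
$$\hat v\in\arg\min\big\{\|v\|_{\mathcal K}+|\Pi'\Phi v|\ :\ v\in\mathcal V,\ \Pi\Phi(f_0+v)=\Pi Y\big\}.$$

**Output:** $\hat f=f_0+\hat v$.

---

The output is an ensemble whose weights sum to one but may be negative. In the wide directions it reproduces the labels exactly, noise included, so it discards nothing there that a target might need. Keeping this noise costs a factor $O(p)$ relative to DA. Denoising the narrow directions costs a factor $O(1+\kappa_d d/(m\sqrt p))$. Balancing the two gives the exponent $2/3$.

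### 4.1. Complexity Analysis

For finite $\mathbb H$ and given $\Gamma$, the algorithm needs one eigendecomposition, one quadratic program over the simplex, and one second-order cone program. The programs have $O(|\mathbb H|+n)$ variables. We make no efficiency claim for classes that are too large to list.

## 5. Conclusion and Future Works

For ensemble models with noisy labels, not knowing the target costs a factor $n^{2/3}$ in the worst case, up to logarithms. One signed ensemble attains this factor for all targets at once. Three questions remain. (a) What are the exact logarithmic factors? (b) What is the price when class probabilities may approach zero or one? Our upper bound uses a bound on the Fisher information that fails there. (c) Can split interpolation be implemented from a training oracle, without listing the classifiers?

## References

Ben-David, S., Blitzer, J., Crammer, K., and Pereira, F. Analysis of representations for domain adaptation. *NeurIPS*, 2007.

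Bickel, P. J. and Ritov, Y. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 2003.

Bizeul, P. and Klartag, B. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.

Blanchard, G., Lee, G., and Scott, C. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Cai, T. T., Low, M. G., and Zhao, L. H. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, 2007.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

Chu, X., Jin, Y., Zhu, W., Wang, Y., Wang, X., Zhang, S., and Mei, H. DNA: Domain generalization with diversified neural averaging. *ICML*, 2022.

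Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

Ge, J., Tang, S., Fan, J., Ma, C., and Jin, C. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.

Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019.

Karchmer, M., Linial, N., Newman, I., Saks, M., and Wigderson, A. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 1993.

Klartag, B. and Ordentlich, O. The strong data processing inequality under the heat flow. *IEEE Transactions on Information Theory*, 2025.

Lei, Q., Hu, W., and Lee, J. D. Near-optimal linear regression under distribution shift. *ICML*, 2021.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Masegosa, A. Learning under model misspecification: Applications to variational and ensemble methods. *NeurIPS*, 2020.

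Milman, E. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *International Mathematics Research Notices*, 2015.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

## A. Proofs for Section 3

By Jensen's inequality, it suffices to consider deterministic learners. Throughout, $g$ is standard Gaussian in $\mathbb R^n$, and operators on $V$ (including $\Gamma^{-1}$) are extended by zero on $V^\perp$. We use four standard facts.

**(F1)** Suppose that two equally likely hypotheses give data laws at total variation distance $\mathrm{TV}$, with estimands $t_+,t_-$ in a Hilbert space. Every estimator has mean squared error at least $(1-\mathrm{TV})\|t_+-t_-\|^2/4$.

**(F2)** The expectation of a convex function of a centered Gaussian vector is monotone in the covariance, for the positive semidefinite order.

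**(F3)** If $N$ is a seminorm and $\Pr(N(g)\le t)\ge1/2$, then $\mathbb E N(g)^2\le Ct^2$. Indeed, the hypothesis bounds the Lipschitz constant of $N$ by $2t$, and Gaussian concentration applies.

**(F4)** Let $\xi=\sqrt m\,(Y-\Phi f)$. Then $\mathbb EF(\xi)\le\mathbb EF(\sqrt{2\pi}\,g)$ for every convex $F$. To see this, symmetrize each centered label. The result is dominated in convex order by twice a random sign, which equals $\mathbb E[\sqrt{2\pi}\,g_1\mid\operatorname{sign}g_1]$. Apply this to the independent labels one at a time.

### A.1. Two Consequences of a Small Adaptation Risk

In this subsection $\mathcal K$ is convex, $Q$ is fixed, and $r=\sqrt{R_Q^*}$.

**Lemma A.1.** *Every $v\in\mathcal V$ satisfies $\|v\|_Q\le5r\,(\|v\|_{\mathcal K}+|\Phi v|)$.*

*Proof.* By homogeneity, assume $\|v\|_{\mathcal K}+|\Phi v|=1$. Then $v=f-f'$ for some $f,f'\in\mathcal K$. Bounding each coordinate's KL divergence by its $\chi^2$ divergence, the KL divergence between the two label laws is at most
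$$\sum_i\frac{v(x_i)^2}{1-f'(x_i)^2}\le\frac43.$$
Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2/3}$. By (F1), $r^2\ge\|v\|_Q^2/25$. ∎

Define a seminorm on $V$ by
$$N_Q(w)=\inf\{\|z\|_Q+r\|z\|_{\mathcal K}:\ z\in\mathcal V,\ \Phi z=w\}.$$
The next lemma shows that Gaussian noise which fits inside the model extends to a function that is small on the target.

**Lemma A.2.** *Let $T$ be a symmetric operator on $V$ with $T^2\preceq I$ and $T^2\preceq\Gamma^2$. Then $\mathbb EN_Q(Tg)^2\le Cr^2$.*

*Proof.* Let $W(g)$ be the Euclidean projection of $b_0+Tg/8$ onto $B$. The map $W$ is $1/8$-Lipschitz. Choose $f^g\in\mathcal K$ measurably with $\Phi f^g=W(g)$, for instance the preimage of least norm for a fixed inner product. We use the law of $f^g$ as a prior for the target-aware problem.

For a real statistic $\varphi(y)$, put $\psi(b)=\mathbb E_b\varphi$, where the labels have mean $b$. Then
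$$\partial_i\psi(b)=\operatorname{Cov}_b\Big(\varphi,\ \frac{y_i-b_i}{1-b_i^2}\Big).$$
The variables $(y_i-b_i)/\sqrt{1-b_i^2}$ are orthonormal. Bessel's inequality therefore gives $|\nabla\psi(b)|^2\le\frac43\operatorname{Var}_b\varphi$ for $b\in B$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}\mathbb E[\varphi\mid g]\le\frac1{64}\cdot\frac43\,\mathbb E\operatorname{Var}(\varphi\mid g)\le\frac1{48}\operatorname{Var}\varphi.\tag{3}$$
Hence every bounded measurable $F(g)$ satisfies
$$\mathbb E(F-\varphi)^2\ge\operatorname{Var}F+\operatorname{Var}\varphi-2\sqrt{\tfrac1{48}\operatorname{Var}F\operatorname{Var}\varphi}\ \ge\ \tfrac{47}{48}\operatorname{Var}F.$$
No smoothness of $F$ is needed here. Take $F=f^g(x)$, let $\varphi$ be any learner's prediction at $x$, and integrate over $Q$. Since Bayes risk is at most minimax risk,
$$\mathbb E\|f^g-\mathbb Ef^g\|_Q^2\le\tfrac{48}{47}r^2,\qquad\text{and so}\qquad\mathbb E\|f^g-f^{-g}\|_Q^2\le5r^2.$$

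By (1), (F2) and Markov's inequality, both points $b_0\pm Tg/8$ lie in $B$ with probability at least $3/4$. Also, $\|f^g-f^{-g}\|_Q\le5r$ with probability at least $4/5$. When both events occur, $z=4(f^g-f^{-g})$ satisfies
$$\Phi z=Tg,\qquad\|z\|_{\mathcal K}\le4,\qquad\|z\|_Q\le20r.$$
Thus $\Pr(N_Q(Tg)\le24r)>1/2$, and (F3) completes the proof. ∎

### A.2. Proof of Theorem 3.5

Fix the truth $f\in\mathcal K$ and a target $Q$. Write $Y=\Phi f+\xi/\sqrt m$.

*Narrow directions.* Put $\Delta=|\Pi'\Phi(f_0-f)|$. Comparing $f_0$ with $f$ in Step 3 gives
$$\Delta^2\le\frac2{\sqrt m}\langle\Pi'\xi,\Phi(f_0-f)\rangle\le\frac2{\sqrt m}\,h_{B-B}(\Pi'\xi).$$
By construction, $\Pi'\preceq\Gamma^{-2}/(pm)$. Therefore (F4), (F2) and (1) give
$$\mathbb E\Delta^2\le\frac{C\kappa_d d}{m\sqrt p}\le Cp.\tag{4}$$

*Wide directions.* The operator $T=\Pi/\sqrt{pm}$ satisfies the hypotheses of Lemma A.2. The function $N_Q^2$ is convex, so (F4) gives
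$$\mathbb EN_Q(\Pi\xi/\sqrt m)^2=p\,\mathbb EN_Q(T\xi)^2\le Cp\,r^2.\tag{5}$$

*Combining the two.* Take any $z\in\mathcal V$ with $\Phi z=\Pi\xi/\sqrt m$. The function $v^*=f-f_0+z$ is feasible in Step 4. Its objective value is at most $1+\|z\|_{\mathcal K}+\Delta$, and hence so is that of $\hat v$.

Let $e=\hat v-v^*$. Both functions are feasible, so $\Pi\Phi e=0$ and $|\Phi e|=|\Pi'\Phi e|$. The triangle inequality gives
$$\|e\|_{\mathcal K}+|\Phi e|\le2(1+\|z\|_{\mathcal K}+\Delta).\tag{6}$$
Now $\hat f-f=z+e$. Applying Lemma A.1 to $e$ and taking the infimum over $z$ yields
$$\|\hat f-f\|_Q\le10\,N_Q(\Pi\xi/\sqrt m)+10\,r\,(1+\Delta).$$
Square, take expectations, and use (4) and (5). The risk is at most $Cp\,r^2$, which is (2). The target entered only the analysis, so the same learner works for every $Q$. ∎

### A.3. Proof of Theorem 3.6

The construction uses two families of vectors with the same covariance. Every vector of one family is nearly orthogonal to every vector of the other, and a random vector from either family is hard to detect in noise.

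Define random *row sets* and *column sets* in $(\{1,2\}^2)^\ell$ recursively. For $\ell=0$, both consist of the single point. For $\ell\ge1$, view the ground set as a $2\times2$ array of copies of the previous one. A row set picks one row uniformly and places independent row sets in its two cells. A column set does the same with a column and column sets. Put $k=2^\ell$, so that the ground set has $k^2$ points.

**Lemma A.3.** *Row sets and column sets have size $k$, and contain each point with probability $1/k$. Every row set meets every column set in exactly one point. If $S,S'$ are independent sets of the same type, then*
$$\mathbb E\Big(1+\frac1{\ell+1}\Big)^{|S\cap S'|}\le2.$$

*Proof.* The first two sentences follow by induction, since a row and a column share exactly one cell.

For the last claim, keep the base $1+1/(\ell+1)$ fixed and write the expectation at depth $j$ as $1+\delta_j$. Two independent sets pick different rows (or columns) with probability $1/2$, and are then disjoint. Hence
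$$1+\delta_{j+1}=\tfrac12+\tfrac12(1+\delta_j)^2.$$
So $\delta_{j+1}=\delta_j+\delta_j^2/2$, which implies $1/\delta_{j+1}\ge1/\delta_j-1/2$. Since $1/\delta_0=\ell+1$, we get $\delta_\ell\le1$. ∎

**Lemma A.4.** *For every integer $L\ge2$, there is a signed measure $\mu$ on $[0,1]$ with $|\mu|([0,1])=1$ such that*
$$\int v^q\,d\mu=0\quad(2\le q\le L),\qquad\gamma:=\int v\,d\mu\ge\frac1{2L^2}.$$

*Proof.* A polynomial $v-\sum_{q=2}^Lc_qv^q$ has derivative $1$ at zero. By Markov's inequality for polynomials, its supremum norm on $[0,1]$ is at least $1/(2L^2)$. This bounds from below the distance in $C[0,1]$ from $v$ to $\operatorname{span}(v^2,\dots,v^L)$. The Hahn-Banach and Riesz theorems supply $\mu$. ∎

**The model.** Let $k=2^\ell$ be the largest power of two with $k^3\le n/m$. Set
$$J=\lfloor n/k^2\rfloor\ge mk,\qquad L=\lceil\log_2(3n)\rceil,\qquad a^2=\frac1{2(m+1)\sqrt{\ell+1}}\le\frac14.$$
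The hypothesis on $n$ ensures that $k\ge256L^4$.

The source inputs form $J$ blocks of $k^2$ points. Every classifier vanishes on any remaining source inputs. The input space also contains all points $u=(u_1,\dots,u_J)$ with $u_j\in\{\pm1\}^{k^2}$.

A *pattern of type $+1$* is a vector with entries $\pm1$ on a row set and zero elsewhere. A *pattern of type $-1$* is defined in the same way with a column set. A member $h\in\mathbb H$ selects, for each block $j$, a type $\tau_j$ and a pattern $\sigma_j$ of that type. Its values on source block $j$ are $\theta_j=a\sigma_j$, and
$$h(u)=\frac1{2aJk}\sum_{j=1}^J\tau_j\langle\theta_j,u_j\rangle\in[-1/2,1/2].\tag{7}$$
Clearly $\mathbb H=-\mathbb H$. Mixing $\sigma_j$ with $-\sigma_j$ independently across blocks shows that $\mathcal K$ contains every function of this form with $\theta_j=s_j\sigma_j$ and $s_j\in[0,a]$.

A target in our family selects types $\tau_j^*$, patterns $\sigma_j^*$ of those types, and numbers $t_j\in[-a,a]$. It is the law of $u$ with independent coordinates and $\mathbb Eu_j=\tau_j^*t_j\sigma_j^*$.

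**Proof of (a).** The target-aware learner predicts the constant
$$\frac1{2aJk}\sum_jt_j\langle\sigma_j^*,y_j\rangle.$$

First let the truth be a member of $\mathbb H$. The $j$th summand above has mean $t_j\langle\sigma_j^*,\theta_j\rangle$. The $j$th summand in (7) has $Q$-mean $\tau_j\tau_j^*t_j\langle\sigma_j^*,\theta_j\rangle$. These agree if the types agree. Otherwise the two supports meet in one point, and the means differ by at most $2a^2$. After normalization, the mean error is at most $a/k$ in absolute value. By linearity, the same holds for every ensemble.

Before normalization, the prediction is a linear form in $y$ and the truth is a linear form in $u$. For every ensemble, both coefficient vectors have squared norm at most $a^2Jk$. All coordinates are independent with variance at most one. Hence
$$R_Q^*\le\frac{a^2}{k^2}+\frac1{2Jk}\le\frac1{mk^2}\le\frac4m\,(n/m)^{-2/3}.$$

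**Proof of (b).** We draw the truth and the target together. Let $\omega$ be a uniform sign, and let $\mu$ be given by Lemma A.4. Independently in each block, draw:

- a uniform type $\tau$;
- a random set of that type with independent uniform signs, giving a pattern $\sigma$;
- a number $v\sim|\mu|$.

Put $s=a\sqrt v$ and $\eta=\omega\,\frac{d\mu}{d|\mu|}(v)\in\{\pm1\}$. In this block, the truth has type $\tau$ and $\theta=s\sigma$. The target has $\tau^*=\tau$, $\sigma^*=\sigma$ and $t=\eta s$.

A blind learner's prediction at a test input $u\sim Q$ is a function of $(y^1,\dots,y^m,u)$. We show that the correct prediction is essentially determined by $\omega$, while these data reveal little about $\omega$.

*Step 1: the correct prediction.* Given the block's parameters, $\tau\langle\theta,u_j\rangle$ has mean $\eta s^2k$ and variance at most $a^2k$. Given $\omega$, the blocks are independent and $\mathbb E[\eta s^2\mid\omega]=\omega a^2\gamma$. With $\beta=a\gamma/2$, it follows that
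$$\mathbb E[f(u)\mid\omega]=\omega\beta,\qquad\operatorname{Var}(f(u)\mid\omega)\le\frac1{4Jk}+\frac{a^2}{4J}\le\frac{2a^2}k\le\frac{\beta^2}8.\tag{8}$$
Here we used $J\ge mk$, $1/m\le4a^2\sqrt{\ell+1}$, $\sqrt{\ell+1}\le k$, and $k\ge64/\gamma^2$.

*Step 2: cancellation of low degrees.* Consider one block and condition on $(\tau,\eta,s)$. Relative to the uniform law, its data have density
$$p_{\tau,\eta,s}=\mathbb E_\sigma\prod_{i=1}^{k^2}\Big[(1+\tau\eta s\,\sigma_iu_i)\prod_{l=1}^m(1+s\,\sigma_iy_i^l)\Big].$$
The coefficient of $s^q$ is a homogeneous multilinear polynomial of degree $q$ in the data. Coefficients of different powers are therefore orthogonal in $L^2$ of the uniform law.

Odd powers vanish by the symmetry $\sigma\mapsto-\sigma$. For both types, $\mathbb E\sigma_i\sigma_{i'}=\mathbf 1\{i=i'\}/k$. The coefficient of $s^2$ is thus
$$\frac1k\sum_i\Big(\sum_{l<l'}y_i^ly_i^{l'}+\tau\eta\,u_i\sum_ly_i^l\Big),$$
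and its average over $\tau$ does not depend on $\eta$. Consequently
$$D(s):=\frac12\sum_{\tau=\pm1}(p_{\tau,1,s}-p_{\tau,-1,s})=\sum_{q\ge2}s^{2q}D_q,$$
where the functions $D_q$ are orthogonal.

*Step 3: the remaining degrees.* Put $s_0=\sqrt2\,a$, so that $(m+1)s_0^2=(\ell+1)^{-1/2}$. Let $\sigma,\sigma'$ be independent patterns of type $\tau$, with supports $S,S'$. Then
$$\|p_{\tau,\eta,s_0}\|_2^2=\mathbb E\prod_i(1+s_0^2\sigma_i\sigma_i')^{m+1}\le\mathbb E\cosh\big((\ell+1)^{-1/2}\big)^{|S\cap S'|}\le2.$$
The last step uses $\cosh x\le1+x^2$ for $|x|\le1$, and Lemma A.3. Hence $\|D(s_0)\|_2\le2\sqrt2$.

The difference between the block densities under $\omega=1$ and $\omega=-1$ is
$$\int D(a\sqrt v)\,d\mu(v)=\sum_{q>L}2^{-q}\Big(\int v^q\,d\mu\Big)s_0^{2q}D_q.$$
By orthogonality, its $L^2$ norm is at most $2\sqrt2\cdot2^{-L}$. The total variation distance for one block is therefore at most $\sqrt2\cdot2^{-L}$. Summing over the $J\le n$ independent blocks, the two laws of $(y^1,\dots,y^m,u)$ are at total variation distance at most $1/2$.

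*Step 4: conclusion.* By (F1), $\mathbb E(\hat f(u)-\omega\beta)^2\ge\beta^2/2$. Together with (8), this gives
$$\mathbb E(\hat f(u)-f(u))^2\ge\tfrac12\mathbb E(\hat f(u)-\omega\beta)^2-\mathbb E(f(u)-\omega\beta)^2\ge\frac{\beta^2}8\ge\frac c{m\log^5n}.$$
The left side is an average of target risks over pairs $(f,Q)$. Some pair has risk at least this large. ∎

### A.4. Proof of Proposition 3.2

By the Gilbert-Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^n$ with minimum Hamming distance at least $n/20$ and $|\mathcal C|\ge2^{0.71n}$. Let $\mathbb X=[n]\sqcup\{-1,0,1\}^{\mathcal C}$, with source inputs $[n]$. The model consists of the classifiers
$$h_\theta(i)=\theta_i/2,\qquad h_\theta(u)=u(\theta)/2,\qquad\theta\in\mathcal C.$$
Put $\delta=2^{-n/10}$. Let $\nu$ be the product law under which each coordinate of $u$ equals $1$ or $-1$ with probability $\delta/2$ each. For $\omega=\pm1$, let $Q_{\theta,\omega}$ be $\nu$ conditioned on $u(\theta)=\omega$.

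A learner that knows this target predicts $\omega/2$ if $\langle y,\theta\rangle\ge0.475n$, and zero otherwise. The statistic has mean $0.5n$ under $h_\theta$, and mean at most $0.45n$ under every other classifier. By Hoeffding's inequality, the risk is at most $e^{-n/3200}+\delta\le2e^{-n/3200}$.

For a blind learner, draw $\theta$ and $\omega$ uniformly, and use the truth $h_\theta$ and the target $Q_{\theta,\omega}$. Given $(y,\omega)$, the density of the test input relative to $\nu$ is
$$\frac2\delta\sum_{\theta'}\Pr(\theta'\mid y)\,\mathbf 1\{u(\theta')=\omega\}.$$
Its variance under $\nu$ is at most $(2/\delta)\max_{\theta'}\Pr(\theta'\mid y)$. Moreover,
$$\mathbb E\max_{\theta'}\Pr(\theta'\mid y)=\frac1{|\mathcal C|}\sum_y\max_{\theta'}\Pr(y\mid\theta')\le\frac{(3/2)^n}{|\mathcal C|}\le2^{-0.12n}.$$
So the two laws of $(y,u)$ given $\omega$ are at total variation distance $o(1)$. The correct prediction is $\omega/2$, and (F1) gives average risk at least $1/4-o(1)$. ∎

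### A.5. Proof of Proposition 3.3

Projection onto a convex set is nonexpansive, so least squares satisfies $\mathbb E|\Phi(\hat f-f)|^2\le d/m$. Also $\|\hat f-f\|_{\mathcal K}\le1$. Lemma A.1 gives the upper bound.

For the lower bound, let $\mathbb X=[n]\sqcup\{\pm1\}^n$, with source inputs $[n]$. Let $\mathbb H$ consist of
$$h_\theta(i)=\theta_i/2,\qquad h_\theta(u)=\langle\theta,u\rangle/(2n),\qquad\theta\in\{\pm1\}^n.$$
Every ensemble satisfies $f(u)=\langle\Phi f,u\rangle/n$. If $Q$ is the point mass at $u$, the estimator $\langle y,u\rangle/n$ shows that $R_Q^*\le1/n$.

Now draw $\theta$ uniformly, and use the truth $h_\theta$ and the point mass at $u=\theta$. We have $\mathbb E[\theta_i\mid y]=y_i/2$. Any output in $\operatorname{conv}\mathbb H$ has $|\hat f(i)|\le1/2$, so $\mathbb E\hat f(\theta)\le1/4$. Since $h_\theta(\theta)=1/2$, the average risk is at least $1/16$. ∎

### A.6. Proof of Corollary 3.7

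Consider
$$\mathcal K'=\{(f,b):\ f\in\mathcal K,\ b\in[-1/2,1/2]^n,\ |b-\Phi f|^2\le n\varepsilon^2\}.$$
This is a convex model on $\mathbb X\sqcup[n]$, with the added points as source inputs. Its source dimension is at most $n$, and it is symmetric if $\mathcal K$ is.

Taking $f^*=f$ shows that its target-aware minimax risk is at most $R^*_{Q,\varepsilon}$. Taking $f^*=f\pm\varepsilon$ with the same source labels shows that $\varepsilon^2\le R^*_{Q,\varepsilon}$. Apply Thm. 3.5 to $\mathcal K'$ (or Prop. 3.3 if its source dimension is zero), and use $\|\hat f-f^*\|_Q^2\le2\|\hat f-f\|_Q^2+2\varepsilon^2$. ∎

### A.7. Proof of Corollary 3.8

*Upper bound.* Let $r^2$ now be the target-aware minimax risk in the i.i.d. experiment, and put $p=\max\{1,(\kappa_dd)^{2/3}\}$. Almost surely, $\Phi\mathcal V$ has dimension at most $d$. The proof of Lemma A.1 gives
$$\|v\|_Q\le5r\,(\|v\|_{\mathcal K}+\sqrt n\,\|v\|_P)\le10r\sqrt n\,\|v\|_{\mathcal K}.\tag{9}$$
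Call a realization of the source inputs *good* if $n\|v\|_P^2\le2|\Phi v|^2$ for all $v\in\mathcal V$. By the matrix Chernoff inequality, this fails with probability at most $de^{-n/(8\Lambda)}\le1/n$.

Fix a good realization. By (9), Lemma A.1 holds for it with $5\sqrt2$ in place of $5$.

Lemma A.2 also holds. Build the prior $f^g$ from this fixed realization, and use it in the i.i.d. experiment. The map $g\mapsto f^g$ is $\sqrt2/8$-Lipschitz for the norm $\sqrt n\|\cdot\|_P$. The score of the sample in direction $v$ has variance
$$n\,\mathbb E_P\frac{v^2}{1-f^2}\le\frac43n\|v\|_P^2.$$
Thus (3) holds for bounded statistics with $1/24$ in place of $1/48$. Clipping shows that bounded statistics suffice, and the rest of the proof goes through. Sect. A.2 now bounds the conditional risk by $Cp\,r^2$.

For an arbitrary realization, (6) gives
$$\|\hat f-f\|_{\mathcal K}\le2+3\|\Pi\xi\|_{B-B}+2\Delta.$$
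Since $B-b_0\subseteq B-B$, the right side has second moment at most $Cp$, by (1), (4) and (F2)–(F4). By (9), the conditional risk is at most $Cnp\,r^2$. Realizations that are not good therefore contribute at most $Cp\,r^2$.

*Lower bound.* Take the instance of Thm. 3.6 with $n_0$ source inputs and $m=\lceil70\log n_0\rceil$, for large $n_0$. Let $P$ be uniform on these inputs, and set $n=\lceil32n_0\log n_0\rceil$.

Flipping one sign of a pattern shows that $d=Jk^2\in[n_0/2,n_0]$. We may take $\Lambda=n_0$, so the sample-size condition holds. By Chernoff's bound, with probability at least $1-1/n_0$ every source input is drawn between $1$ and $m$ times.

The target-aware learner uses one label per input, and predicts zero if some input is missing. Its risk is at most $5n_0^{-2/3}$. Conversely, a learner with $m$ label vectors can simulate any blind i.i.d. learner, predicting zero when some input is drawn more than $m$ times. By Thm. 3.6(b), the blind i.i.d. learner has worst-case risk at least $c/\log^6n_0-1/n_0$ on some target in the family. Taking the ratio proves the claim. ∎
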